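# The Computational Cost of Smoothing Spline Additive and ANOVA Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Smoothing spline additive and ANOVA models use one basis function per observation, so massive datasets are usually handled by discarding observations, basis functions, or matrix elements. We study the cost of computing the full-data estimator itself to arbitrary accuracy. The number of covariates and the spline orders are fixed, and cost means exact arithmetic operations, up to polylogarithmic factors. We first give a lossless sparse basis and a randomized algorithm of cost $n+D^2$ for every design, where $n$ is the sample size and $D$ is the effective degrees of freedom. We then show that the second term is the cost of a general sparse linear system. The univariate model and the additive model with two first-order splines always have nearly linear cost. Every other model can be fitted on all designs at cost $n+D^\alpha$ if and only if linear systems with $k$ nonzero elements can be solved at cost $k^\alpha$. Finally, for a common spline order and iid covariates whose density is bounded above and below on the unit cube, the cost is nearly linear for all smoothing parameters simultaneously, with probability tending to one. For additive models, the lower bound is needed only for the marginal densities.

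**KEYWORDS:** Concurvity; Penalized least squares; Preconditioning; Smoothing spline ANOVA; Sparse linear systems

## 1. Introduction

Additive models and their extension with interactions, smoothing spline ANOVA models, represent a regression function as a sum of low-dimensional smooth terms (Buja, Hastie, and Tibshirani 1989; Gu 2013). With one covariate, the estimator can be computed in linear time after sorting (Reinsch 1967). With two or more, the standard direct method costs $O(n^3)$. Backfitting has cheap iterations, but their number depends on concurvity, that is, on near-dependence among functions of different covariates.

Most scalable methods therefore change the estimator. Basis selection keeps $q$ basis functions and costs $O(nq^2)$, with $q$ a power of $n$ (Kim and Gu 2004; Ma, Huang, and Zhang 2015; Meng et al. 2020). Zhang et al. (2023) select observations to reduce concurvity. Li, Zhang, and Meng (2024) use the locality of regression splines to keep only the largest elements of each column of the design matrix. They leave open how to sparsify the $n$ basis functions of a smoothing spline ANOVA model.

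Faster methods are known in related settings. General kernel ridge regression can be solved to high accuracy at cost about $n^2+D^\omega$, where $\omega$ is the matrix multiplication exponent (Dereziński, Musco, and Yang 2025). Nearly linear methods exist for product kernels on grids (Chen, Ding, and Tuo 2022), for elliptic Green's functions on well-spread points (Schäfer, Sullivan, and Owhadi 2021), and for additive Matérn processes under conditions on the design (Zou and Ding 2024). Some product kernels admit fast matrix-vector products on scattered points (Langrené and Warin 2021), but this does not bound the number of iterations of a solver.

**Major contributions.** Throughout, the model structure is fixed, arithmetic is exact, and polylogarithmic factors are suppressed.

*First, we sparsify the basis without changing the estimator.* This yields cost $n+D^2$ on every design. In particular, the cost is nearly linear at the classical rate-optimal amount of smoothing, whatever the concurvity.

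*Second, we classify the models by their worst-case cost.* Apart from two easy cases, each model is equivalent to solving general sparse linear systems. A nearly linear algorithm for two additive cubic splines, valid for all designs and smoothing parameters, would solve every sparse linear system in nearly linear time.

*Third, we show that this obstruction disappears on regular random designs.* For a common spline order and densities bounded above and below, the cost is nearly linear for all smoothing parameters, with probability tending to one. This includes fits arbitrarily close to interpolation, where $D$ is of order $n$.

Section 2 defines the problem, Section 3 presents the algorithm, and Section 4 states the results. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Background

We write $\|\cdot\|$ for the Euclidean, spectral, or Hilbert space norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The constants $C$ and $c$ depend only on the model structure and on the density bound in Theorem 3. The symbol $\asymp$ denotes two-sided bounds with such constants.

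### 2.1. Smoothing Spline Models

Let $W^m$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{k<m}f^{(k)}(0)^2+\int_0^1(f^{(m)})^2$. Its reproducing kernel is
$$R_m(x,x')=\sum_{k<m}\frac{x^kx'^k}{(k!)^2}+\int_0^1 g_x(s)g_{x'}(s)\,ds,\qquad g_x(s)=\frac{(x-s)_+^{m-1}}{(m-1)!}.$$
The order $m=1$ gives linear splines, and $m=2$ gives cubic splines.

A *model* consists of orders $m_1,\dots,m_p\ge1$ and a family $\mathcal U$ of nonempty subsets of $\{1,\dots,p\}$ containing all singletons. It is *additive* if $\mathcal U$ contains nothing else. Let $\mathcal H_u=\bigotimes_{j\in u}W^{m_j}$, with kernel $R_u$. Given data $(x_i,y_i)\in[0,1]^p\times\mathbb R$ and parameters $\lambda_u>0$, the estimator minimizes
$$\mathcal J(f)=\sum_{i=1}^n\Big\{y_i-\sum_{u\in\mathcal U}f_u(x_i)\Big\}^2+n\sum_{u\in\mathcal U}\lambda_u\,\mathrm{pen}_u(f_u),\qquad f_u\in\mathcal H_u. \tag{1}$$
The penalty is $\int(f_j^{(m_j)})^2$ for a main effect and $\|f_u\|^2$ for an interaction. Let $H$ be the hat matrix and $D=\mathrm{Tr}(H)$. Put
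$$\theta_u=(n\lambda_u)^{-1},\qquad K_u=(R_u(x_i,x_{i'}))_{i,i'},\qquad K=\sum_u\theta_uK_u .$$

An *$\epsilon$-fit* is a collection $(f_u)$, returned with the values $f_u(x_i)$, such that $\mathcal J(f)\le\min\mathcal J+\epsilon\|y\|^2$. Its fitted values are within $\sqrt\epsilon\|y\|$ of $Hy$. We take $\epsilon\le1/2$ and set
$$L=\log(n/\epsilon)+\max_u|\log\lambda_u|.$$
The notation $\widetilde O$ hides constants and fixed powers of $L$. Arithmetic operations, square roots, comparisons, and uniform or normal draws have unit cost. Unless stated otherwise, a randomized algorithm must succeed with probability at least $2/3$.

### 2.2. Sparse Linear Systems

For $\alpha\ge1$, consider the following statement.

**S($\alpha$).** Let $A$ be a square matrix with $k$ nonzero elements, $\|A\|\le1$, and $\|A^{-1}\|\le\kappa$, and let $\|b\|=1$. A randomized algorithm finds $z$ with $\|Az-b\|\le\epsilon$ in $k^\alpha\log^{O(1)}(k\kappa/\epsilon)$ operations.

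S(2) holds because conjugate gradients (CG) on the normal equations terminate within $k$ steps. To our knowledge, S($\alpha$) is open for every $\alpha<2$. Graph Laplacian systems are easier: they can be solved to relative error $\epsilon$ in the energy norm in $k\log^{O(1)}(k)\log(1/\epsilon)$ expected operations (Spielman and Teng 2014). Kyng and Zhang (2017) showed that slightly larger classes are as hard as the general problem.

## 3. Method

**A lossless sparse basis.** The matrices $K_u$ are dense, but they have sparse factors.

**Proposition 1.** *For every design and every $u\in\mathcal U$, one can construct in $\widetilde O(n)$ operations a finite orthonormal system in $\mathcal H_u$ whose span contains all $R_u(x_i,\cdot)$. At any point, only $O(\log^{|u|}n)$ of its members are nonzero, and they can be evaluated in $\widetilde O(1)$ operations. Their design matrix $\Psi_u$ satisfies $K_u=\Psi_u\Psi_u^\top$.*

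The construction integrates the multiwavelets of Alpert (1993), built on the order statistics of each covariate. Ding, Tuo, and Shahrampour (2020) use related hierarchical features on fixed grids as an approximation. Adapting the tree to the data makes the expansion finite and exact.

Let $\Psi=(\sqrt{\theta_u}\Psi_u)_{u\in\mathcal U}$. Let the columns of $Q$ be an orthonormal basis for the evaluation vectors of the unpenalized polynomials. Projecting $f_u$ onto the span in Proposition 1 preserves its values at the design points and does not increase its norm. Hence (1) has the same minimum as
$$\|y-Q\beta_0-\Psi\beta_1\|^2+\|\beta_1\|^2. \tag{2}$$
Each $(\beta_0,\beta_1)$ defines functions whose value in (1) is at most (2).

The minimizer of (2) has $\|\beta_1\|\le\|y\|$, and hence $\|\beta_0\|\le(1+\|\Psi\|_F)\|y\|$. Put $M=2(1+\|\Psi\|_F)^2/\epsilon$ and $X=(\sqrt M Q,\Psi)$. It therefore suffices to minimize
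$$\|y-X\beta\|^2+\|\beta\|^2 \tag{3}$$
to within $\epsilon\|y\|^2/2$. Each row $X_i$ has $\widetilde O(1)$ nonzero elements, and $\|X\|_F\le e^{O(L)}$. The minimum of (3) is at least that of (2) for every $y$, so the hat matrix of (3) is at most $H$.

**Subsampling as a preconditioner.** Algorithm 1 uses a subsample only to precondition (3). Its sampling scheme combines known ideas: ridge leverage scores (Alaoui and Mahoney 2015), a decreasing sequence of ridge parameters (Rudi et al. 2018), and random projections to estimate the scores (Spielman and Srivastava 2011).

**Algorithm 1.** Full-data smoothing spline fit

1. Construct $X$. Let $\mu$ be the smallest power of two exceeding $1+2\|X\|_F^2$, and let $Z$ have no rows.
2. While $\mu>1$:
   - (a) Draw $CL$ vectors $g=(\mu I+Z^\top Z)^{-1}(\sqrt\mu\,g_1+Z^\top g_2)$, with $g_1,g_2$ independent standard normal vectors. Let $\hat\ell_i$ be six times the average of $(X_ig)^2$.
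   - (b) Form a new $Z$ by keeping each row $X_i/\sqrt{\pi_i}$ independently with probability $\pi_i=\min(1,CL\hat\ell_i)$. Halve $\mu$.
3. Starting from $\beta=0$, repeat $CL$ times:
$$\beta\leftarrow\beta+\tfrac34(I+Z^\top Z)^{-1}\{X^\top(y-X\beta)-\beta\}.$$
4. Return the functions with coefficients $\beta$.

**Computational cost.** A product with $X$ or $X^\top$ costs $\widetilde O(n)$. The remaining work is in the systems involving $Z$, which has $\widetilde O(D)$ nonzero elements.

## 4. Theoretical Results

### 4.1. Arbitrary Designs

**Theorem 1.** *For every model, design, response, and choice of smoothing parameters, the following holds with probability at least $1-1/n$. Algorithm 1 returns an $\epsilon$-fit, using $\widetilde O(n)$ operations and $O(L^2)$ linear systems with $\widetilde O(D)$ nonzero elements each. If S($\alpha$) holds, the total cost is $\widetilde O(n+D^\alpha)$. Unconditionally, the cost is $\widetilde O(n+D^2)$ with CG and $\widetilde O(n+D^3)$ with Cholesky factorization.*

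The cost can also be bounded through the smoothing parameters alone.

**Corollary 1.** *Let $m=\min_jm_j$ and $q=1+(\min_u\lambda_u)^{-1/(2m)}$. For every design, $D=\widetilde O(q)$, and Algorithm 1 with CG costs $\widetilde O(n+q^{(2m+1)/(m+1)})$.*

For cubic splines, the cost is nearly linear up to $q=n^{3/5}$. The classical rate-optimal choice has $q$ of order $n^{1/5}$, up to logarithms.

**Remark 1.** Generalized cross-validation (GCV) needs few additional fits. For a positive semidefinite matrix, the average of $6\eta^{-2}\log(2/\delta)$ quadratic forms in random sign vectors estimates the trace to relative error $\eta$, with probability at least $1-\delta$ (Roosta-Khorasani and Ascher 2015). Applying this to $H$ and $I-H$ with the same vectors estimates $D$ to within $\eta\min(D,n-D)$. Thus $\widetilde O(\eta^{-2})$ fits give the GCV score to relative error $O(\eta D/n)$.

### 4.2. Optimality of the Reduction

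Call a model *elementary* if $p=1$, or if it is additive with $p=2$ and $m_1=m_2=1$.

**Theorem 2.** *An elementary model can always be fitted in $\widetilde O(n)$ operations. For any other fixed model and any $\alpha\ge1$, the following are equivalent:*

1. *S($\alpha$) holds.*
2. *A randomized algorithm computes an $\epsilon$-fit in $\widetilde O(n+D^\alpha)$ operations for all data and smoothing parameters.*
3. *A randomized algorithm computes an $\epsilon$-fit in $\widetilde O(n^\alpha)$ operations for all data and smoothing parameters.*

Algorithm 1, run with the best sparse solver, therefore has the best possible exponent of $D$. The proof encodes a linear system in the concurvity of the design. It begins with the reduction to additions used by Kyng and Zhang (2017), and one case uses averaging equations as in Ding et al. (2022).

**Remark 2.** Coarse approximation does not avoid the obstruction. The proof derives S($\alpha$) from any algorithm of cost $\widetilde O(n^\alpha)$ that always guarantees $\mathcal J(f)\le n^C\min\mathcal J$ for a fixed $C$.

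### 4.3. Random Designs

**Theorem 3.** *Let $m_1=\dots=m_p=m$. Suppose that $x_1,\dots,x_n$ are iid with a density at most $C_0$ on $[0,1]^p$, and that one of the following holds:*

*(i) the density is at least $1/C_0$;*

*(ii) the model is additive and each univariate marginal density is at least $1/C_0$.*

*There is an event of probability $1-O(\log^{-2}n)$, depending only on the design, on which a deterministic algorithm computes an $\epsilon$-fit in $\widetilde O(n)$ operations for all $y$, all $\epsilon$, and all positive smoothing parameters. The algorithm may use $C_0$.*

Condition (ii) permits exact concurvity, as with a checkerboard support.

The algorithm differs from Algorithm 1 and is given in Section A.5. Its coarse level uses the conditioning of oversampled hyperbolic wavelet designs, as in Lippert, Potts, and Ullrich (2023). The new difficulty is near interpolation, where there is no oversampling and nearly tied covariate values give each main-effect matrix very small eigenvalues. We show that the near ties in two covariates form a forest. Each covariate can then separate the observations that the other cannot.

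## 5. Concluding Remarks

Smoothing spline bases can be sparsified without loss. After this step, the worst-case cost of a non-elementary model is that of reading the data and solving a sparse system of size $D$, up to logarithmic factors. Under the conditions of Theorem 3, the cost is nearly linear even when $D$ is of order $n$.

The lower bound is an equivalence with an open problem, not an unconditional superlinear bound. The logarithmic powers grow with the number of covariates and the spline orders. We have not analyzed rounding errors, which matter especially for the CG bounds, and we report no numerical experiments. It remains open whether an upper bound on the density alone suffices in Theorem 3.

## Appendix: Proofs

We use the matrix Bernstein inequality (Tropp 2012). If $Y_i$ are independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le v$, then
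$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge s\Big)\le2d\exp\{-s^2/(2v+2Rs/3)\}.$$
We also use the standard bound for CG. After $k$ steps, its relative error in the energy norm is at most the maximum of $|\pi|$ over the spectrum, for any polynomial $\pi$ of degree $k$ with $\pi(0)=1$.

### A.1. Proof of Proposition 1

Consider one covariate, of order $m$. Its observed values cut $[0,1]$ into at most $n+1$ intervals. Make these the leaves of a balanced binary tree of intervals. For a node $I$, let $V_I\subset L^2[0,1]$ consist of the polynomials of degree below $m$ on $I$, extended by zero.

Choose an orthonormal basis of $V_{[0,1]}$. For each internal node $I$ with children $I',I''$, choose one of $(V_{I'}\oplus V_{I''})\ominus V_I$. Each choice costs $O(1)$. Together these functions $h_k$ form an orthonormal basis of the piecewise polynomials on the leaves.

Put $\psi_k(x)=\int g_xh_k$, so that $\psi_k^{(m)}=h_k$. The $\psi_k$ and the monomials $x^k/k!$, $k<m$, are orthonormal in $W^m$. If $x$ is an observed value, then $g_x$ is a piecewise polynomial on the leaves, so $R_m(x,\cdot)$ lies in their span.

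Suppose that $h_k$ belongs to the orthogonal complement at node $I$, and that $x$ is not interior to $I$. Then $g_x$ is a polynomial of degree below $m$ on $I$, so $\psi_k(x)=0$. Only the nodes on one path of the tree can therefore contribute at $x$.

For general $u$, take tensor products and retain those that are nonzero at some design point. They can be listed and sorted in $\widetilde O(n)$ operations. The reproducing property gives $R_u(x_i,\cdot)=\sum_\psi\psi(x_i)\psi$, which proves the remaining claims. ∎

### A.2. Proof of Theorem 1

Let $A_\mu=\mu I+X^\top X$ and $\ell_i(\mu)=X_iA_\mu^{-1}X_i^\top$. For $\mu\ge1$, we have $\sum_i\ell_i(\mu)\le D$. We show that Step 2 maintains
$$\tfrac12A_\mu\preceq\mu I+Z^\top Z\preceq\tfrac32A_\mu. \tag{4}$$
This holds initially. The vectors $g$ have covariance $(\mu I+Z^\top Z)^{-1}$. By chi-squared concentration, all averages in Step 2(a) are within a factor of two of their means. Since $\ell_i(\mu)\le\ell_i(\mu/2)\le2\ell_i(\mu)$, we obtain
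$$\ell_i(\mu/2)\le\hat\ell_i\le24\,\ell_i(\mu/2).$$
Conjugate the centered sampling terms by $A_{\mu/2}^{-1/2}$. Matrix Bernstein applies with $R,v\le1/(CL)$ and gives (4) at $\mu/2$. The new $Z$ has $O(LD)$ rows by the scalar Chernoff bound. For large $C$, the failure probabilities over the $O(L)$ rounds sum to at most $1/(2n)$.

At $\mu=1$, the eigenvalues of $(I+Z^\top Z)^{-1}A_1$ lie in $[2/3,2]$. Each iteration of Step 3 therefore halves the error in the $A_1$-norm. The squared error is the excess value of (3), and it starts at no more than $\|y\|^2$.

To apply $(\mu I+Z^\top Z)^{-1}$, divide by $\mu$ in the coordinates where $Z$ has a zero column. On the other coordinates, solve a system with matrix
$$\begin{pmatrix}\mu I&Z^\top\\-Z&I\end{pmatrix}.$$
This matrix has $\widetilde O(D)$ nonzero elements. Its symmetric part is at least $I$, so its singular values lie in $[1,e^{O(L)}]$.

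Solving to accuracy $e^{-C'L}$ suffices for a large constant $C'$. Indeed, $\ell_i(\mu)\ge e^{-O(L)}\|X_i\|^2$, and all norms used above are equivalent within factors $e^{O(L)}$. A randomized solver can be repeated $O(L)$ times, checking the residual each time, to make its failure probability negligible. The Cholesky bound follows by factoring $\mu I+ZZ^\top$ and using the Woodbury identity. ∎

### A.3. Wavelets and the Proof of Corollary 1

We use spline wavelets on the interval (Dahmen, Kunoth, and Urban 1999). For each $m$, there is a Riesz basis $\{\varphi_{lk}\}_{l\ge0}$ of $L^2[0,1]$ such that $\{2^{-ml}\varphi_{lk}\}$ is a Riesz basis of $W^m$. Level $l$ has $O(2^l)$ functions. They are explicit piecewise polynomials bounded by $C2^{l/2}$, with supports of length $O(2^{-l})$ and bounded overlap. After a change of basis at level zero, one of them is the constant 1.

A *model wavelet* is a $p$-fold product $\varphi$ whose nonconstant factors have indices in some $u\in\mathcal U$. Let $l$ be its vector of levels and $|l|$ their sum. Let $\omega_\varphi$ be $4^{-m|l|}$ times the largest $\theta_u$ among such $u$, and write $\boldsymbol\varphi=(\varphi(x_i))_{i\le n}$.

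Tensor products of Riesz bases are Riesz bases. Applying their frame bounds to $\sum_iv_iR_u(x_i,\cdot)$ gives, when all orders equal $m$,
$$K\asymp\sum_\varphi\omega_\varphi\boldsymbol\varphi\boldsymbol\varphi^\top. \tag{5}$$
The upper bound also holds for $m=\min_jm_j$, because $W^{m_j}$ embeds in $W^m$.

Split the sum at $|l|=J$, where $2^J\le2q$. The low part has rank $\widetilde O(2^J)$, and the high part has trace $\widetilde O(q^{2m}2^{(1-2m)J})$. Now $D\le\mathrm{rank}(Q)+\mathrm{Tr}\{K(I+K)^{-1}\}$. The last trace is at most a constant times the sum of that rank and that trace. Taking $2^J\asymp q$ gives $D=\widetilde O(q)$.

The same splitting shows that all but $\widetilde O(2^J)$ eigenvalues of $XX^\top$ are $\widetilde O((q/2^J)^{2m})$. By (4), this also holds for $I+Z^\top Z/\mu$, whose eigenvalues are at least one. Use a polynomial that vanishes at the large eigenvalues, multiplied by a Chebyshev polynomial. CG then needs $\widetilde O(2^J+(q/2^J)^m)$ steps, each costing $\widetilde O(q)$. Take $2^J\asymp q^{m/(m+1)}$. ∎

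### A.4. Proof of Theorem 2

The case $p=1$ is classical (Reinsch 1967; Wecker and Ansley 1983). For two additive first-order splines, the minimizer is piecewise linear. In the knot values of $f_1$ and $-f_2$, the quadratic part of (1) is a weighted sum of squared differences. The normal equations thus form a Laplacian system with $O(n)$ nonzero elements, as they do for two-way fixed effects (Correia 2016).

Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3 because $D\le n$. We prove that statement 3 implies statement 1.

**A normal form.** Take an instance of S($\alpha$). Round $A$ to $\bar A=2^{-B}(A^+-A^-)$, where $A^\pm$ are nonnegative integer matrices, $B=O(\log(k\kappa/\epsilon))$, and $\|A-\bar A\|\le\epsilon/(8\kappa)$. If $\|\bar Az-b\|\le\epsilon/2$, then $\|z\|\le3\kappa$, and so $\|Az-b\|\le\epsilon$.

The coordinates of $A^\pm z$ can be formed by repeated doubling and summation, using $O(kB)$ additions. Introduce a variable for each result and a variable $z_0$ representing zero. Each addition, and each equation $(A^+z)_i-(A^-z)_i=2^Bb_i$, becomes an equation $e$ of the form
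$$z_a+z_b-z_c-z_d=r_e, \tag{6}$$
where indices may repeat.

For some $U$ with $\log U=O(\log(k\kappa/\epsilon))$, this system has at most $U$ variables and equations, and has a solution bounded by $U$. Conversely, suppose that all its residuals are $O(\eta)$. Subtracting $z_0$ from every variable leaves them unchanged. Errors grow by at most $2^{B+1}$ along a doubling chain and add along a sum. Hence $\|\bar Az-b\|\le U\eta$, after enlarging $U$. We may assume $U\ge2/\epsilon$, and we set $\eta=U^{-2}$.

Assign the variables and equations distinct points $t_v,t_e\in[0,1/2]$, separated by at least $c/U$. For a small $\delta>0$, we construct $n=O(kB)$ observations with two properties.

- **(R1)** $\min\mathcal J\le\delta U^{O(1)}$, with an exponent independent of $\delta$.
- **(R2)** Any $f$ with $\mathcal J(f)\le\eta^2$ yields values that satisfy (6) up to $O(\eta)$.

Taking $\delta=U^{-C}$ and requesting accuracy $\eta^2/(2\|y\|^2)$ then proves the theorem, since $L=O(\log U)$. Increasing $C$ proves Remark 2.

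Unused covariates are set to zero, so their main effects can be absorbed into the constant. Unused terms receive $n\lambda_u=1$. Under (R2), each unused interaction is then uniformly $O(\eta)$.

**Case 1: $p\ge3$.** Set $n\lambda_j=\delta$ for $j\le3$. For each equation, give response $r_e$ to the points $(t_a,t_b,t_e)$ and $(t_b,t_a,t_e)$. Give response zero to $(t_c,t_d,t_e)$ and $(t_d,t_c,t_e)$.

An exact solution gives a perfect fit with $f_1(t_v)=f_2(t_v)=z_v$ and $f_3(t_e)=-z_c-z_d$. Smooth bumps interpolate these values with norms $U^{O(1)}$, proving (R1). For (R2), put $z_v=\{f_1(t_v)+f_2(t_v)\}/2$ and subtract the last two observations from the first two.

**Case 2: $p=2$ and, after relabeling, $m=m_1\ge2$.** Write $s\circ s'=\{s+(m-1)s'\}/m$. Then
$$(z_0\circ z_a)\circ(z_b\circ z_0)-(z_0\circ z_c)\circ(z_d\circ z_0)=\frac{m-1}{m^2}(z_a+z_b-z_c-z_d).$$
With five new variables, each equation (6) becomes six equations of the form
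$$z_a-mz_b+(m-1)z_c=r_e. \tag{7}$$
Residuals and solution sizes change only by constant factors. Assign points $t_v,t_e$ to the new system, and set $n\lambda_1=\delta^{2m-1}$ and $n\lambda_2=\delta$.

For each equation (7), use the points $(t_e+l\delta,t_{v_l})$ for $l=0,\dots,m$, where $v_0=a$, $v_1=b$, and $v_l=c$ for $l\ge2$. The response is $-r_e$ for $l=0$ and zero otherwise. Put $z_v=-f_2(t_v)$. If $\mathcal J(f)\le\eta^2$, then
$$\sum_{l=0}^m(-1)^l\binom ml f_1(t_e+l\delta)=z_a-mz_b+(m-1)z_c-r_e+O(\eta).$$
The left side has absolute value at most $C\delta^{m-1/2}\|f_1^{(m)}\|_{L^2}\le C\eta$. This proves (R2).

For an exact solution, the required values of $f_1$ near $t_e$ have zero $m$th difference. They lie on a polynomial of degree below $m$, with coefficients $O(U\delta^{1-m})$. Join these polynomials using cutoffs at scale $1/U$. The resulting penalty is at most $\delta^{2m-1}\delta^{2-2m}U^{O(1)}$, proving (R1).

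**Case 3: $p=2$ and $m_1=m_2=1$, with an interaction.** Set $n\lambda_{\{1,2\}}=\delta$ and $n\lambda_1=n\lambda_2=\delta^2$. For each variable, give response zero to
$$(\delta t_v,\ \tfrac34+\delta t_v),\qquad(\tfrac12+\delta t_v,\ \tfrac34+\delta t_v).$$
For each equation (6), give responses $r_e,0,0,0$ to
$$(\delta t_a,t_e),\quad(\delta t_c,t_e+\delta),\quad(\tfrac12+\delta t_d,t_e),\quad(\tfrac12+\delta t_b,t_e+\delta).$$

The kernel is Lipschitz, so $f_{\{1,2\}}$ varies by at most $C\sqrt\delta\|f_{\{1,2\}}\|\le C\eta$ on a square of side $\delta$. Put $z_v=f_1(\delta t_v)$. The first group of observations gives $f_1(1/2+\delta t_v)=z_v+\text{constant}+O(\eta)$. With $\Delta=f_2(t_e)-f_2(t_e+\delta)$, the second group gives
$$z_a-z_c+\Delta=r_e+O(\eta),\qquad z_d-z_b+\Delta=O(\eta).$$
Subtraction proves (R2).

For (R1), let $f_1$ equal $z_v$ at both copies of $v$. Let $f_2$ equal $-z_v$, $-z_d$, and $-z_b$ at $3/4+\delta t_v$, $t_e$, and $t_e+\delta$, respectively. Their squared norms are at most $U^{O(1)}/\delta$. Let the interaction equal $z_b-z_c$ on $[0,\delta]\times[t_e,t_e+\delta]$ and vanish at all other design points. This needs norm only $U^{O(1)}$, and the fit is exact. ∎

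### A.5. Proof of Theorem 3

Assume $p\ge2$ and $n$ large. Here $\lesssim$ hides constants and powers of $\log n$, also in matrix inequalities. Let $\Sigma=I+K$. The minimizer of (2) is
$$\beta_0=(Q^\top\Sigma^{-1}Q)^{-1}Q^\top\Sigma^{-1}y,\qquad\beta_1=\Psi^\top\Sigma^{-1}(y-Q\beta_0).$$
Since $I\preceq\Sigma\preceq e^{O(L)}I$, it suffices to solve $O(1)$ systems in $\Sigma$ to accuracy $e^{-CL}$.

**Step 1: The preconditioner.** Put $\tau_j=\max_{u\ni j}\theta_u$, and relabel so that $\tau_1\ge\tau_2\ge\cdots$. Write $K_j=K_{\{j\}}$ and $\nu=\min(m,2)$. For powers of two $N\le n$, define
$$t(N)=\tau_1n^{1-2m}(N/n)^\nu,\qquad s(N)=1+\tau_2N^{1-2m}.$$
Let $N_1$ be the largest power of two not exceeding $n/\log^{c_*}n$, where the constant $c_*$ is fixed in Step 4.

- *Balanced case, $t(N_1)\le s(N_1)$.* Let $N$ be the largest power of two not exceeding $n$. Put $t=s(N)$ and $G=tI$. Let $\mathcal F$ contain all model wavelets.
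- *Dominant case, $t(N_1)>s(N_1)$.* Let $N$ be the smallest power of two with $t(N)>s(N)$. Put $t=t(N)$ and $G=tI+\tau_1K_1$. Let $\mathcal F$ contain the model wavelets that are not functions of the first covariate alone.

In both cases $t\ge1$, and $t\le Cs(N)$ unless $N=1$. Moreover,
$$\omega_\varphi\lesssim tN^{2m-1}4^{-m|l|}\qquad(\varphi\in\mathcal F). \tag{8}$$

Let $J$ be the largest nonnegative integer with $2^J\le N/\log^{p+1}n$, or zero if there is none. Let $\Phi$ have the columns $\boldsymbol\varphi$ with $\varphi\in\mathcal F$ and $|l|\le J$. Put $W=\mathrm{diag}(\omega_\varphi)$ for these columns. The preconditioner is
$$P=G+\Phi W\Phi^\top .$$

The events below depend on the smoothing parameters only through the labeling, the case, and $N$. There are $O(\log n)$ possibilities, and each event fails with probability $O(\log^{-3}n)$. Twice we use a Poisson sample of mean size $n$. Conditioning on its size being $n$ multiplies failure probabilities by $O(\sqrt n)$, which is harmless because they are then smaller than every power of $1/n$. We also assume that each interval of length $1/n$ contains fewer than $\log n$ values of any covariate. A binomial bound shows that this fails with negligible probability.

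**Step 2: Weights for near ties.** We construct $w_i\in(0,1]$ such that
$$G^{-1}\preceq\frac Ct\,\mathrm{diag}(w_i),\qquad\sum_{x_i\in B}w_i\lesssim1\quad\text{for every dyadic box }B\text{ of volume }1/N. \tag{9}$$
In the balanced case, take $w_i=1$ and apply the Chernoff bound.

In the dominant case, put $\delta=N/n$. Let $d_{i1}\le\dots\le d_{im}$ be the distances from $x_{i1}$ to its $m$ nearest neighbors in the first covariate, each capped at $1/n$. Put $\rho_i=\prod_k(nd_{ik})$. Choose a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and define
$$b_i(x)=\chi\Big(\frac{x-x_{i1}}{d_{im}}\Big)\prod_{i'\ne i:\ |x_{i'1}-x_{i1}|<d_{im}}\frac{x-x_{i'1}}{x_{i1}-x_{i'1}}.$$
This function is one at $x_{i1}$ and zero at the other observed values. Rescaling gives
$$\|b_i\|^2\le Cd_{im}^{1-2m}\prod_{k<m}(d_{im}/d_{ik})^2\le Cn^{2m-1}\rho_i^{-\nu}.$$
Each support contains fewer than $m$ other observed values, so at most $2m$ supports overlap at a point. Hence
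$$\tau_1^{-1}\Big\|\sum_iv_ib_i\Big\|^2\le\frac Ct\sum_i(\delta/\rho_i)^\nu v_i^2. \tag{10}$$

Set $w_i=\min\{1,(\delta/\rho_i)^\nu\}$, and recall that
$$v^\top G^{-1}v=\min\big\{\|f\|^2/\tau_1+\|e\|^2/t:\ v_i=f(x_{i1})+e_i\big\}. \tag{11}$$
Using $b_i$ where $\rho_i>\delta$, and $e_i$ elsewhere, proves the first part of (9).

If $\rho_i\le s<1$, then for some $k\le m$ there are $k$ other values within $1/n$ whose distances, multiplied by $n$, have product at most $s$. A union bound gives
$$\mathbb P(\rho_i\le s\mid x_i)\le Cs\log^{m-1}(e/s), \tag{12}$$
for a fixed or a Poisson sample. Thus $\mathbb E(w_i\mid x_i)\lesssim\delta$, and the sum in (9) has mean $\lesssim1$.

For a Poisson sample, split this sum into strips of width $1/n$ in the first covariate. Contributions from strips with the same index modulo three are independent. Each is at most $\log n$ outside a negligible event. Truncation, the scalar Bernstein inequality, and a union bound over the boxes complete the proof of (9).

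**Step 3: The bound $tI\lesssim\Sigma$.** By (5), $\tau_1K_1+\tau_2K_2\preceq C\Sigma$. It suffices to find, for each $v\in\mathbb R^n$, functions with
$$f_1(x_{i1})+f_2(x_{i2})=v_i,\qquad\|f_1\|^2/\tau_1+\|f_2\|^2/\tau_2\lesssim\|v\|^2/t. \tag{13}$$
Indeed, multiplying by $v_i$, summing, and applying Cauchy–Schwarz then gives $t\|v\|^2\lesssim v^\top(\tau_1K_1+\tau_2K_2)v$.

If $N=1$, then (12) gives $\min_i\rho_i\ge1/(n\log^{m+2}n)$ with the required probability, and (10) proves (13). If $N>1$ and $\tau_2N^{1-2m}\le1$, then $t\le C$ and the bound $\Sigma\succeq I$ suffices. We may therefore assume
$$t\le C\tau_2N^{1-2m},\qquad t\le C\tau_1n^{1-2m}.$$

Let $\mathcal B$ contain all observations in the balanced case, and those with $\rho_i\le\delta$ in the dominant case. This set depends only on the first covariate, and $|\mathcal B|\lesssim N$ by (9). Put
$$\gamma_1=\frac1{n\log n},\qquad\gamma_2=\frac1{(|\mathcal B|+N)\log^4n}.$$
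Join two members of $\mathcal B$ by an edge of color $j$ if they are consecutive within $\mathcal B$ in covariate $j$ and differ there by at most $\gamma_j$. Call the components of one color *clusters*, including isolated points. Clusters of color 1 have fewer than $\log n$ members.

Condition on the first covariate. The values of the second are then independent, with densities at most $C_0^2$. Each color forms disjoint paths, so any cycle, including a double edge, uses both colors.

A cycle with $k$ edges of color 2 has at most $(|\mathcal B|\log n)^k$ choices for their endpoints, because each such edge starts in the color-1 cluster where the previous one ends. These $k$ edges form a forest, so they are all short with probability at most $(2C_0^2\gamma_2)^k$. Summing over $k\ge1$ bounds the probability of a cycle by $O(\log^{-3}n)$.

Similarly, the expected number of trees joining $k$ clusters of color 1 is at most
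$$\binom{|\mathcal B|}{k}k^{k-2}(2C_0^2\gamma_2\log^2n)^{k-1}\le Cn(C/\log^2n)^{k-1}.$$
Take $k=\lceil\log n\rceil$. We conclude that the two-colored graph is a forest whose components have $O(\log^2n)$ members.

A component with $r$ observations has $r-1$ edges, and therefore $2r-(r-1)=r+1$ clusters. View each observation as an edge between its two clusters. This new graph is connected, with $r+1$ vertices and $r$ edges, so it is a tree. Starting from zero at a root, assign numbers to the clusters so that the two numbers at observation $i$ sum to $v_i$. Over all components, their sum of squares is $\lesssim\|v\|^2$.

Let $f_j$ equal the assigned number on the interval spanned by each cluster of color $j$, and let it fall smoothly to zero within distance $\gamma_j/2$. These plateaus have disjoint supports, so $\|f_j\|^2\lesssim\gamma_j^{1-2m}\|v\|^2$. This gives the norm bound in (13), with interpolation on $\mathcal B$.

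In the dominant case, add $\sum_{i\notin\mathcal B}e_ib_i$ to $f_1$, where $e_i$ is the remaining residual. A plateau of color 1 covers $O(\log n)$ observations. A plateau of color 2 has width $O(1/N)$, so by (9) it covers total weight $\lesssim1$. Hence $\sum_iw_ie_i^2\lesssim\|v\|^2$, and (10) completes the proof of (13).

**Step 4: The coarse level.** We show that all but $O(1)$ eigenvalues of $\Phi^\top G^{-1}\Phi$ are $\gtrsim N/t$. If $J=0$, then $\Phi$ has $O(1)$ columns and there is nothing to prove.

Let $\Gamma$ be the Gram operator of all model wavelets under the design distribution. Then $\Gamma\preceq CI$. Under (i), $\Gamma\succeq cI$. Under (ii), group the wavelets by covariate, placing the constant in the first group. The diagonal blocks are at least $cI$. The off-diagonal blocks have bounded Hilbert–Schmidt norms, by Bessel's inequality applied to the bivariate densities. This is the compactness argument of Breiman and Friedman (1985).

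In either case, after decreasing $c$, any subspace on which $a^\top\Gamma a<c\|a\|^2$ has dimension $O(1)$. Principal submatrices inherit this property. So do Schur complements, by lifting each vector to its linear minimizer.

Every row of $\Phi$ has squared norm at most $C2^J(J+1)^{p-1}\le CN/\log^2n$. Matrix Bernstein shows that $\Phi^\top\Phi/n$ is within any fixed small constant of its expectation. This settles the balanced case. It also gives $\|\Phi a\|^2\le Cn\|a\|^2$ in both cases.

In the dominant case, take a Poisson sample and cut the first axis into $\lceil n/\delta\rceil$ equal cells. For each cell containing exactly two observations $i,i'$, call $(i,i')$ a *pair* and put $\xi=\Phi_i-\Phi_{i'}$. Put $\xi=0$ for the other cells. These row vectors are independent, and each cell has expected count $\asymp\delta$. For $h=\sum a_\varphi\varphi$, we get
$$\mathbb E\sum(\xi a)^2\asymp N\,\mathbb E\,\mathrm{Var}(h\mid\text{cell}).$$
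The last expectation is at most $C\|a\|^2$. It is at least the expected conditional variance of $h$ given the first covariate, which is the quadratic form of a Schur complement of $\Gamma$. By matrix Bernstein, on a subspace of codimension $O(1)$, the vector $v=\Phi a$ satisfies
$$\sum_{\text{pairs}}(v_i-v_{i'})^2\ge cN\|a\|^2. \tag{14}$$

We claim that, for every $v$,
$$\sum_{\text{pairs}}(v_i-v_{i'})^2\lesssim t\,v^\top G^{-1}v+\delta^2\|v\|^2, \tag{15}$$
with a logarithmic power independent of $c_*$. Take the minimizing $f,e$ in (11). The pairs are disjoint, so $e$ contributes at most $C\|e\|^2$. If $m=1$, Cauchy–Schwarz bounds the contribution of $f$ by $C(\delta/n)\|f\|^2=Ct\|f\|^2/\tau_1$.

If $m\ge2$, partition the first axis into windows $I$ of length $\ell\asymp n^{-1}\log^2n$. Outside a negligible event, each window contains $O(\log^2n)$ observed values, including $m$ that are separated by $\ell/(2m)$. Taylor's formula and interpolation at these $m$ values give
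$$\sup_I|f'|^2\le C\ell^{-2}\sum_{x_{i1}\in I}f(x_{i1})^2+C\ell^{2m-3}\int_I(f^{(m)})^2.$$
Each cell has width at most $\delta/n$ and meets at most two windows. The contribution of $f$ is therefore
$$\lesssim\delta^2\big(\|v\|^2+\|e\|^2+n^{1-2m}\|f\|^2\big),$$
which proves (15).

For $v=\Phi a$, we have $\delta^2\|v\|^2\le C\delta N\|a\|^2$, and $\delta\le\log^{-c_*}n$. For large $c_*$, this term is absorbed by (14). This proves the claim of Step 4.

**Step 5: The solver.** Let $\Phi^{(l)}$ contain the columns from $\mathcal F$ with level vector $l$. Each support is covered by $O(1+N2^{-|l|})$ dyadic boxes of volume $1/N$. Bounded overlap and (9) give
$$\|G^{-1/2}\Phi^{(l)}\|^2\lesssim(2^{|l|}+N)/t.$$
Summing over $|l|\le J$ gives $\Phi^\top G^{-1}\Phi\lesssim(N/t)I$. Summing over $|l|>J$ with the weights (8) shows that the omitted part of (5) is $\lesssim G$. In the dominant case, the wavelets outside $\mathcal F$ contribute $\asymp\tau_1K_1$. Together with Step 3, these facts give
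$$P\lesssim\Sigma\lesssim P. \tag{16}$$

After sorting, the Kalman smoother applies $G^{-1}$ in $O(n)$ operations (Wecker and Ansley 1983). The matrix $\Phi$ has $\widetilde O(n)$ nonzero elements. By the Woodbury identity, applying $P^{-1}$ reduces to solving a system in
$$S=W^{-1}+\Phi^\top G^{-1}\Phi.$$
Use CG with the diagonal preconditioner $W^{-1}+(N/t)I$. All preconditioned eigenvalues are $\lesssim1$. By Step 4, all but $O(1)$ are $\gtrsim1$, and the exceptions are at least $e^{-O(L)}$. A polynomial with roots at the exceptions and value one at zero is at most $e^{O(L)}$ on the spectrum. Multiplying it by a Chebyshev polynomial shows that $\widetilde O(1)$ steps give accuracy $e^{-C'L}$.

Finally, use Richardson iteration for $\Sigma$, preconditioned by $P$, with step size equal to the reciprocal of the upper factor in (16). It reaches accuracy $e^{-CL}$ in $\widetilde O(1)$ steps. For large $C'$, the errors in applying $P^{-1}$ do not affect this bound. Each product with $\Sigma$ costs $\widetilde O(n)$ by Proposition 1. ∎
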